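# Sampling Rows Is Optimal for the Order-Preserving Submatrix Problem under SETH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An order-preserving submatrix (OPSM) is a set of rows that all rank some set of columns alike. Ben-Dor, Chor, Karp and Yakhini proved that deciding whether an $n$-by-$m$ matrix contains a $k$-by-$s$ OPSM is NP-complete. We study the cost of settling for only $r\le k$ rows, still with $s$ columns. Sampling $r$ rows at random succeeds after about $\Gamma=\binom nr/\binom kr$ trials, and we show that this number governs the complexity of the problem.

Distinguishing $k(n)$ rows from fewer than $r(n)$ is NP-hard whenever $\Gamma\ge 2^{n^{\Omega(1)}}$. Under the randomized Strong Exponential Time Hypothesis (SETH) it cannot be done in time $\Gamma^{1-\varepsilon}\mathrm{poly}(nm)$. This second bound holds, with $m$ unrestricted, whenever $\Gamma$ is superpolynomial and grows regularly and $r=\omega(\log\log n)$. For example, the best possible base for approximating the number of rows within a factor of 2 is exactly $1.25$. Under the randomized Exponential Time Hypothesis (ETH), the best ratio achievable in polynomial time is $\Theta(n/\log n)$, even when $m\le n^{\varepsilon}$.

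## 1. INTRODUCTION

In a gene expression matrix the rows are genes and the columns are experiments. A group of genes may rise and fall together over a few experiments while being unrelated elsewhere. Ben-Dor, Chor, Karp and Yakhini [3] introduced OPSMs to capture such patterns. They proved the decision problem NP-complete, and gave a heuristic that, for each number $s$ of columns, seeks an ordering supported by as many rows as possible. Their theorem leaves open how close an efficient algorithm can come to this optimum.

The reduction in [3] starts from the balanced biclique problem, so lower bounds for bicliques carry over to matrices with ties. Finding a balanced biclique is W[1]-hard [12]. It is hard to approximate within some polynomial factor unless NP has randomized subexponential algorithms [11], and within $n^{1-\varepsilon}$ under the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ [13]. A recent account appears in [14]. For OPSM itself, Hochbaum and Levin [9] give a 3-approximation for the number of deleted entries, when the number of columns is free.

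Esmer, Kulik, Marx, Neuen and Sharma [4] analyze approximate exhaustive search for subset minimization problems. They show that it is optimal when feasibility can be tested only through an oracle. The base in our Theorem 6.2 is the one in their work. Our lower bounds apply to algorithms that see the whole matrix, and they extend down to the boundary of polynomial time.

Several of our ingredients have antecedents. Our intermediate objects are labeled path problems in the sense of [8]. Naming the members of a short list by hash values is an idea of Marx [15], recently used by Guruswami and Ren [5]. Gap amplification by dispersers appears in [18] and [19]. Pairs of opposite orders are a standard way to control common subsequences of permutations; see [2] and [7].

## 2. GOAL OF THE PAPER

Let $D$ be an $n$-by-$m$ matrix in which every row is a permutation of $[m]=\{1,\dots,m\}$. Lower bounds for such matrices also hold for real matrices. A *model* of size $s$ is a sequence of $s$ distinct columns, and a row *supports* it if the row's entries increase along the sequence. Let $\mathrm{opt}(D,s)$ be the largest number of rows supporting one model of size $s$.

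Fix integer functions $1\le r(n)\le k(n)\le n$, computable in time polynomial in $n$. The problem $\mathrm{OPSM}[k,r]$ is the following.

**Instance:** A matrix $D$ and an integer $s\le m$, with either $\mathrm{opt}(D,s)\ge k(n)$ or $\mathrm{opt}(D,s)<r(n)$.

**Question:** Is $\mathrm{opt}(D,s)\ge k(n)$?

The case $r=k$ is the exact problem of [3]. Logarithms are to base 2. Put $d=n-k$ and $w(x)=\log\frac{x}{x-r}$. The central quantity is

$$\Gamma=\Gamma(n)=\frac{\binom nr}{\binom kr}=\frac{\binom nd}{\binom{n-r}d},\qquad \log\Gamma=\sum_{x=k+1}^n w(x). \tag{1}$$

The usual binomial estimates give

$$(n/k)^r\le\Gamma\le(en/k)^r. \tag{2}$$

We also use that $w(x)\ge r/x$, and that $w(x)\le 2r/x$ when $x\ge 2r$.

We take the hypotheses of [10] in their randomized form throughout. *ETH* says that, for some $\delta>0$, 3-SAT on $N$ variables has no bounded-error algorithm with time $O(2^{\delta N})$. *SETH* says that for every $\varepsilon>0$ there is a $q$ such that $q$-SAT has no bounded-error algorithm with time $O(2^{(1-\varepsilon)N})$.

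Our goal is to read the complexity of $\mathrm{OPSM}[k,r]$ off the single number $\Gamma$.

### 2.1 Organization

Section 3 encodes path problems as matrices. Section 4 proves NP-hardness. Section 5 contains the main theorem, which determines the exponent of the running time under SETH. Section 6 derives the approximation thresholds, and Section 7 discusses what remains open. One calculation is deferred to Appendix I.

## 3. NETWORKS AS MATRICES

A *network* is a directed multigraph with vertex layers $V_0,\dots,V_H$, where $H\ge1$. The layer $V_0$ consists of the source and $V_H$ of the sink. Each edge goes from some $V_{j-1}$ to $V_j$, and we call $j$ its *level*. Each edge also comes with a set of rows in $[n]$ that *block* it.

An edge is *open* for $R\subseteq[n]$ if no row of $R$ blocks it. The set $R$ *passes* if some source–sink path consists of open edges.

We use two explicit constructions from [1] and [16]. Both take time polynomial in the size of their output.

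* **Small bias.** For $0<\beta<1$ there is a multiset $Y\subseteq\mathbb F_2^a$ of size $O(a^2/\beta^2)$ on which every nontrivial character has average at most $\beta$ in absolute value.
* **Almost independence.** There is a multiset of $(2^t\log a/\beta)^{O(1)}$ strings in $\{0,1\}^a$ whose restriction to any $t$ coordinates is within total variation distance $\beta$ of uniform.

LEMMA 3.1. *Given a network with at most $E$ edges, and integers $n,B,E\ge2$, one can construct in deterministic time $(nBE)^{O(1)}$ an $n$-row matrix $D$ with $m\le(BE\log n)^{O(1)}$ columns and an integer $s$ such that:*

1. *If $R$ passes, its rows support a common model of size $s$.*
2. *If $R$ does not pass, has at most $B$ open edges, and satisfies $|R|\ge3\log(32B)$, then its rows support no common model of size $s$.*

*The exponents are absolute constants.*

PROOF. We first define four orders on the edges. Number the vertices and the edges. For $\pi\in\{0,1\}$, the *$\pi$-anchor* of an edge is its endpoint in a layer of parity $\pi$. For $\sigma=\pm1$, the order $(\pi,\sigma)$ sorts edges lexicographically by

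$$(\text{layer of the }\pi\text{-anchor},\ \ \sigma\cdot\text{number of that anchor},\ \ \text{level},\ \ \sigma\cdot\text{number of the edge}).$$

Every path increases in all four orders. Indeed, two consecutive edges either share their anchor, in which case the level decides, or have anchors in increasing layers.

Changing $\sigma$ reverses any two edges of the same level. For $\pi\equiv j \pmod 2$, it also reverses any two edges of levels $j$ and $j+1$ that do not meet. Hence a sequence increasing in all four orders has at most $H$ edges, and has exactly $H$ only if it is a source–sink path.

**The construction:** Use almost independence, with two bits per row, to obtain $(B\log n)^{O(1)}$ maps $\tau$ from rows to the four orders. Choose them so that their values on any $r_0=\lceil3\log(32B)\rceil$ rows are within $1/(8B)$ of uniform. (If $r_0>n$, part 2 is vacuous and any one map will do.) When $|R|\ge r_0$, the fraction of maps that miss one of the four orders on $R$ is at most

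$$4(3/4)^{r_0}+\frac1{8B}\le\frac1{4B}.$$

Take also the first $\lceil4E\log n\rceil$ primes, and let $P$ be the largest. Two distinct rows are congruent modulo at most a $1/(4E)$ fraction of these primes.

For every map $\tau$ and prime $p$, create a *panel* of columns. It has one column per edge, and $P$ runs $F_0,\dots,F_{P-1}$ of $E$ filler columns each. Row $g$ orders the panel as follows.

* The fillers appear run by run, in an order common to all rows.
* The edges blocked by $g$ are inserted, in any order, just before the run $F_{g\bmod p}$.
* The other edges follow all the fillers, in the order $\tau(g)$.

All rows place the panels one after another in the same order. Let $s$ be $PE+H$ times the number of panels.

If $R$ passes, take from each panel the fillers followed by an open path. This proves part 1.

For part 2, consider a sequence within one panel that increases in every row of $R$. Its length is always at most $PE+E$. Suppose now that the rows of $R$ are not all congruent modulo $p$.

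Assume first that the sequence contains an edge $e$ blocked by some $g\in R$. Choose $g'\in R$ with $g'\not\equiv g\pmod p$. Whether or not $g'$ blocks $e$, some entire run precedes $e$ in one of these two rows and follows it in the other. The sequence omits that run, so its length is at most $PE$.

Otherwise the sequence contains only fillers and open edges, and its length is at most $PE+B$. If in addition $\tau$ takes all four values on $R$, its length is at most $PE+H-1$, because $R$ does not pass.

Averaged over the panels, the greatest possible length is therefore at most

$$PE+H-1+\frac{E}{4E}+\frac{B}{4B}<PE+H.\qquad\square$$

## 4. THE GAP PROBLEM IS NP-HARD

THEOREM 4.1. *If $\Gamma(n)\ge2^{n^\delta}$ for some $\delta>0$ and all large $n$, then $\mathrm{OPSM}[k,r]$ is NP-hard under deterministic many-one reductions.*

The proof uses the expanders of Guruswami, Umans and Vadhan [6, Theorem 3.3]. Let $J\in\mathbb F_Q[X]$ be irreducible of degree $N$. For a polynomial $f$ of degree less than $N$ and $y\in\mathbb F_Q$, put

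$$\Phi_y(f)=\big((f^{h^j}\bmod J)(y)\big)_{j=0}^{c-1}.$$

Their theorem states that every set $\mathcal X$ of at most $h^c$ such polynomials satisfies

$$\big|\{(y,\Phi_y(f)):y\in\mathbb F_Q,\ f\in\mathcal X\}\big|\ge\big(Q-(N-1)(h-1)c\big)|\mathcal X|. \tag{3}$$

When $Q$ and $h$ are powers of two, $\Phi_y$ is additive, and $J$ can be found in deterministic polynomial time [17].

PROOF. We first bound $dr$. If $\max(d,r)\ge n/4$, then (1) gives $\log\Gamma\le\min(d,r)\log n\le4dr(\log n)/n$. Otherwise every term of the sum in (1) is at most $4r/n$. In both cases

$$dr\ge\frac{n^{1+\delta}}{4\log n}. \tag{4}$$

Fix a positive integer $c$ with $5c+8\le\delta(c+2)^2/2$. Let $\varphi$ be a 3-CNF formula on $N$ variables. By padding, assume that $N\ge2c$ is a sufficiently large power of two. Put

$$h=N^c,\qquad Q=N^{c+3},\qquad W=N^{c^2},\qquad u=2c^2+5,\qquad n=N^{(c+2)^2}.$$

A *label* is an element of $[N]\times\mathbb F_Q\times\mathbb F_Q^c$, so there are exactly $n$ labels. Identify a string $z\in\{0,1\}^i$ with the polynomial $\sum_j z_jX^{j-1}$. Its *label at $y$* is $(i,y,\Phi_y(z))$.

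**The reduction:** For $\mathbf y\in\mathbb F_Q^u$, call $(\Phi_{y_1}(z),\dots,\Phi_{y_u}(z))$ the *fingerprint* of $z$. For each $\mathbf y$, each $a\in\mathbb F_Q^{cu}$ and each clause $C$, build a gadget that reads an assignment one bit at a time.

A vertex in layer $i$ of the gadget records the fingerprint of the first $i$ bits, and whether they already satisfy $C$. By additivity, this information and the next bit determine the next vertex. An edge carries the $u$ labels at $y_1,\dots,y_u$ determined by its head. The source represents the empty string. The sink represents fingerprint $a$ with $C$ satisfied, and the other vertices of the last layer are deleted.

Join the gadgets in series over $C$, the results in parallel over $a$, and those in series over $\mathbf y$. This network has polynomial size.

Identify both the labels and the rows with $\mathbb F_2^{\log n}$. Take a multiset $Y$ of bias at most $\beta=\sqrt{Wr}/n$. Row $g$ *blocks* label $\lambda$ if $g+\lambda\in Y$, and it blocks an edge if it blocks one of the edge's labels. Apply Lemma 3.1 with $B=E$. By (4), its condition on $|R|$ holds for sets of $r$ rows.

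Suppose that $x$ satisfies $\varphi$. Reading $x$ in each gadget, and always taking $a$ to be its fingerprint, gives a path with at most $NQ$ distinct labels. The number of rows blocking this path is at most

$$NQ|Y|=O\!\left(N^{5c+8}\,\frac{n\log^2n}{r}\right)=O\!\left(\frac{n^{1+\delta/2}\log^2n}{r}\right).$$

By (4) this is at most $d$, so $\mathrm{opt}\ge k$.

Conversely, suppose that $\mathrm{opt}\ge r$. Then some set $R$ of $r$ rows passes. Let $S$ be the set of labels that no row of $R$ blocks. The Cayley graph generated by $Y$ has no edge between $R$ and $S$. The expander mixing lemma gives $|R||S|\le\beta^2n^2$, that is, $|S|\le W$.

Call a nonempty string *popular* if its label at $y$ lies in $S$ for at least $Q/N$ values of $y$. Declare the empty string popular. There are fewer than $W$ popular strings of each positive length. Indeed, $(N-1)(h-1)c\le Q/(2N)$, so applying (3) to $W$ of them would give

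$$W\Big(Q-\frac Q{2N}\Big)\le|S|+W\Big(Q-\frac QN\Big),$$

and hence $|S|>W$.

Let $\mathcal F$ consist of the one-bit extensions of popular strings of length less than $N$. Then $|\mathcal F|\le2NW\le N^{c^2+2}$. Choose $\mathbf y$ at random.

* An unpopular member of $\mathcal F$ has all its $u$ labels in $S$ with probability at most $N^{-u}$.
* Two distinct members of length $N$ have equal fingerprints with probability at most $(N/Q)^u\le N^{-u}$, since $\Phi_y(f)$ includes $f(y)$.

As $|\mathcal F|+|\mathcal F|^2<N^u$, some $\mathbf y$ avoids all these events.

In the part of the network belonging to this $\mathbf y$, the open path chooses a single $a$. For each clause $C$ it reads an assignment $x^C$ that satisfies $C$ and has fingerprint $a$. Every nonempty prefix of $x^C$ has its $u$ labels in $S$. By induction on its length, every such prefix lies in $\mathcal F$ and is therefore popular. So all the $x^C$ lie in $\mathcal F$. Having the same fingerprint, they are equal, and $\varphi$ is satisfiable. $\square$

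For example, let $0<\alpha,\alpha'<1$ with $\alpha+\alpha'>1$. Since $\log\Gamma\ge dr/n$, it is NP-hard to tell whether some model of size $s$ is supported by all but $n^\alpha$ rows, or none is supported by $n^{\alpha'}$ rows. Consequently both $\mathrm{opt}$ and the number $n-\mathrm{opt}$ of discarded rows are NP-hard to approximate within $n^{1-\varepsilon}$.

## 5. SAMPLING IS OPTIMAL UNDER SETH

THEOREM 5.1. *(a) $\mathrm{OPSM}[k,r]$ has a randomized algorithm with running time $\Gamma\cdot(nm)^{O(1)}$.*

*Suppose further that $\Gamma(n)=n^{\omega(1)}$, $r(n)=\omega(\log\log n)$, and $\log\Gamma(n+1)=O(\log\Gamma(n))$. Then, with $m$ unrestricted:*

*(b) Under SETH, for every $\alpha>0$, no randomized algorithm solves the problem in time $\Gamma^{1-\alpha}(nm)^{O(1)}$.*

*(c) Under ETH, for some $\delta>0$, no randomized algorithm solves it in time $\Gamma^{\delta}(nm)^{O(1)}$.*

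### 5.1 The Algorithm

Given a set $R$ of rows, draw an arc from one column to another if the second is larger in every row of $R$. The rows of $R$ support a common model of size $s$ exactly when this acyclic graph has a path on $s$ vertices. This can be tested in time $O(nm^2)$.

A random $r$-set lies inside a fixed $k$-set with probability $1/\Gamma$. Testing $\lceil2\Gamma\rceil$ random sets therefore proves (a).

It follows that Theorem 4.1 covers essentially the whole possible range. If $\log\Gamma=n^{o(1)}$, then NP-hardness would contradict ETH.

Parts (b) and (c) rest on the following reduction, which packs almost $\log\Gamma$ variables into $n$ rows.

PROPOSITION 5.2. *Let $k,r$ satisfy the conditions of Theorem 5.1. Fix $q$ and a rational $0<\varepsilon\le1/2$. For large $n$, a $q$-CNF formula $\varphi$ on at most $(1-\varepsilon)\log\Gamma$ variables can be transformed, in randomized time $\Gamma^\varepsilon$, into an $n$-row matrix $D$ and an integer $s$. With probability $1-o(1)$, $\mathrm{opt}(D,s)\ge k$ if $\varphi$ is satisfiable, and $\mathrm{opt}(D,s)<r$ otherwise.*

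The proof occupies the next two subsections. Remove repeated clauses, so that $|\varphi|\le(\log\Gamma)^{O(q)}$. Choose constants in this order:

1. a rational $0<\gamma<1/4$ with $\log\frac1{4\gamma}\ge(1-\varepsilon/2)\log\frac e\gamma$;
2. $T=\lceil(16/(\gamma\varepsilon))^2\rceil$;
3. a sufficiently large integer $b$.

We treat $k\le\gamma n$ and $k>\gamma n$ separately. The values of a block of $\ell$ variables are identified with the integers $0,\dots,2^\ell-1$.

### 5.2 Small Support

LEMMA 5.3. *Fix $b$. Let $\varphi$ be a CNF formula on at most $b\ell$ variables, and let $0<\theta<1$ satisfy $\theta^r\le2^{-\ell-1}$. There is a number $M=(|\varphi|\,\ell\,r\log n)^{O(1)}$, with exponent depending only on $b$, and a random network with at most $2^\ell M$ edges such that:*

1. *If $\varphi$ is satisfiable, a set of rows whose size has distribution $\mathrm{Bin}(n,\theta^b)$ passes.*
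2. *Otherwise, with probability at least $1-b/n$, every $r$-set has at most $M$ open edges and does not pass.*

*Given coins of bias $\theta$, the construction takes time polynomial in $n$ and $2^\ell M$.*

PROOF. Split the variables into $b$ blocks of $\ell$, adding unused variables if needed. For each block $i$ and value $v$, form $A_{i,v}\subseteq[n]$ by including each row independently with probability $\theta$. The *$i$-th list* of an $r$-set $R$ is $\{v:R\subseteq A_{i,v}\}$.

Put $W=\lceil2r\log n\rceil$. A given list has at least $W$ members with probability at most $(2^\ell\theta^r)^W\le n^{-2r}$. So with probability at least $1-b/n$, all lists of all $r$-sets have fewer than $W$ members.

The network is a series of sections, one for each prime $p$ among the first $b\ell W^2+1$ primes. A section has parallel branches indexed by $a\in\mathbb Z_p^b$, and a branch has one step per clause. The step for clause $C$ consists of parallel edges, one for each pair $(i,v)$ such that $v\equiv a_i\pmod p$ and giving block $i$ the value $v$ satisfies $C$. This edge is blocked by the rows outside $A_{i,v}$.

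Each step has at most $b2^\ell$ edges, of which at most $bW$ are open for a set with short lists. This gives the size bounds.

If $(v_1,\dots,v_b)$ satisfies $\varphi$, then $\bigcap_iA_{i,v_i}$ passes, which proves part 1.

Now suppose that an $r$-set with short lists passes. A difference of two distinct values has at most $\ell$ prime divisors. So for one of our primes $p$, reduction modulo $p$ is injective on each of the $b$ lists. In the branch that the path uses for this $p$, the open edges mention at most one value per block. These values together satisfy every clause, which proves part 2. $\square$

Suppose that $k\le\gamma n$. Choose a dyadic $\theta$, of $O(\log n)$ bits, with $2k/n\le\theta^b\le4k/n$. Put

$$\ell=\left\lfloor\frac rb\log\frac n{4k}\right\rfloor-1.$$

Then $\theta^r\le2^{-\ell-1}$. By (2) and the choice of $\gamma$, we have $(1-\varepsilon)\log\Gamma\le b\ell\le\log\Gamma$ for large $n$, so Lemma 5.3 applies. The binomial variable has mean at least $2k$. By Chebyshev's inequality it is at least $k$ with probability $1-O(1/k)=1-o(1)$.

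Since $\log\Gamma\le r\log n$, we have $M=(r\log n)^{O(1)}$. The assumption $r=\omega(\log\log n)$ gives $r\ge3\log(32M)$. Lemma 3.1, with $B=M$, now produces the required matrix.

As $n^{O(1)}=\Gamma^{o(1)}$, the time is $\Gamma^{O(1/b)+o(1)}$, with an absolute constant in $O(1/b)$. This proves Proposition 5.2 when $k\le\gamma n$.

### 5.3 Large Support

Suppose that $k>\gamma n$. The preceding construction stores at most about $r\log(n/k)$ variables, which may now be only a fraction of $\log\Gamma$. We recover the rest by deleting rows in $T$ stages and renumbering the survivors after each stage.

Put

$$\Delta=\lfloor d/(bT)\rfloor,\qquad n_t=n-tb\Delta,\qquad \ell_t=\lfloor\Delta\,w(n_{t-1})\rfloor.$$

Since $\Gamma\le n^d$, we have $d\to\infty$. Hence $\Delta\ge1$ and $n=n_0>\dots>n_T\ge k$. Appendix I shows that, for large $n$,

$$(1-\varepsilon)\log\Gamma\le b\sum_{t=1}^T\ell_t\le\log\Gamma. \tag{5}$$

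We may therefore split the variables into blocks $(t,i)\in[T]\times[b]$, where block $(t,i)$ has $\ell_t$ variables.

For every value $v$ of block $(t,i)$, let $Z_{t,i,v}$ be the set of $\Delta$ independent uniform draws from $[n_{t-1}]$. It misses a fixed $r$-subset of $[n_{t-1}]$ with probability at most $2^{-\ell_t}$. So $n$ or more values of the block miss that subset with probability at most $1/n!$. With probability at least $1-bT2^n/n!$, we thus have:

> $(*)$ For every block $(t,i)$, each $r$-subset of $[n_{t-1}]$ is disjoint from $Z_{t,i,v}$ for fewer than $n$ values $v$.

Values $v_1,\dots,v_b$ for the blocks of stage $t$ determine a *renumbering* $f_t:[n_{t-1}]\to\{0,\dots,n_t\}$. At least $n_t$ positions lie outside $\bigcup_iZ_{t,i,v_i}$. The map sends the first $n_t$ of these, in order, to $1,\dots,n_t$. It sends every other position to $0$.

**The reduction:** We describe the network by a nondeterministic procedure. It never stores a whole assignment. It keeps only a residue for each block, and guesses the value of the block again whenever that value is needed.

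* **Main.** For each prime $p$ among the first $bTn^{2bT+1}+1$ primes, do the following, and accept at the end.
  1. Guess a residue $a_{t,i}$ modulo $p$ for every block.
  2. Call Exclude$(t,0)$ for $t=1,\dots,T$.
  3. For each clause, guess a block $(t,i)$, call Fetch$(t,i)$, and reject unless the returned value satisfies the clause.
* **Fetch$(t,i)$.** Guess a value $v$, and reject unless $v\equiv a_{t,i}\pmod p$. Call Exclude$(t-1,j)$ for each $j\in Z_{t,i,v}$. Return $v$.
* **Exclude$(0,g)$.** Take a step blocked by row $g$ alone. No other steps are blocked.
* **Exclude$(t,j)$, for $t\ge1$.** For $j'=1,\dots,n_{t-1}$, do the following.
  1. Call Fetch$(t,i)$ for $i=1,\dots,b$. Test whether $j'\in Z_{t,i,v}$ for each returned value $v$, and discard $v$ at once.
  2. From these tests and a running count of the positions outside all $b$ sets, compute $f_t(j')$.
  3. If the result is $j$, call Exclude$(t-1,j')$.

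The call stack holds at most one Fetch frame and one Exclude frame per stage, and at most one block value per stage. All other stored data take $O(\log n)$ bits, with a constant depending on $b,T,q$. By (5), the number of states is $S\le\Gamma^{1/b}n^{O(1)}$.

Give the unique accepting state an unblocked loop, and unroll the state graph for $S$ steps. This yields a network with at most $E=S^3$ edges. A set $R$ passes exactly when some accepting run never calls Exclude$(0,g)$ with $g\in R$.

Suppose that $\varphi$ is satisfiable, and make all guesses according to one satisfying assignment. Let $G_0$ be the set of rows that are never sent to $0$ by the successive renumberings. Then $|G_0|=n_T\ge k$. Put $G_t=f_t(G_{t-1})$.

We check by induction on call depth that every call Exclude$(t,j)$ has $j\notin G_t$. Calls from Main have $j=0$. Calls from Fetch concern positions that $f_{t+1}$ sends to $0$. Calls from Exclude concern preimages of a value outside $G_{t+1}$. Taking $t=0$ shows that $G_0$ passes.

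Conversely, assume $(*)$, and suppose that an $r$-set $R$ passes. Starting from $\mathcal R_0=\{R\}$, make the following definitions, which do not depend on the run.

* $C_{t,i}$ is the set of values $v$ for which $Z_{t,i,v}$ misses some member of $\mathcal R_{t-1}$.
* $\mathcal R_t$ is the family of all $r$-subsets of $[n_t]$ of the form $f_t(R')$, where $R'\in\mathcal R_{t-1}$ and $f_t$ comes from $b$ values whose sets all miss $R'$.

By $(*)$, $|\mathcal R_t|\le n^{bt}$ and $|C_{t,i}|\le n^{bT}$. Every value has at most $n$ bits. So for one of the primes $p$ used by Main, reduction modulo $p$ is injective on every $C_{t,i}$. Consider the iteration for this $p$ in an accepting run that excludes no row of $R$.

We claim that for each $t$ there is a set $R_t\in\mathcal R_t$ such that every call Exclude$(t,j)$ in this iteration has $j\notin R_t$. We also claim that, for $t\ge1$, all calls Fetch$(t,i)$ return one value $v_{t,i}$.

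For $t=0$, take $R_0=R$. Assume the claim for $t-1$. If Fetch$(t,i)$ returns $v$, then $Z_{t,i,v}$ misses $R_{t-1}$. Hence $v\in C_{t,i}$, and the residue $a_{t,i}$ determines $v$. Every block of stage $t$ is fetched during Exclude$(t,0)$, so all the values $v_{t,i}$ are defined. All calls Exclude$(t,\cdot)$ therefore compute the same renumbering $f_t$.

The call Exclude$(t,0)$ shows that $f_t$ sends no member of $R_{t-1}$ to $0$. Hence $R_t=f_t(R_{t-1})$ has $r$ elements and belongs to $\mathcal R_t$. A call Exclude$(t,j)$ with $j\in R_t$ would cause a call Exclude$(t-1,j')$ with $j'\in R_{t-1}$, which is impossible. This proves the claim. Step 3 of Main now shows that the values $v_{t,i}$ satisfy $\varphi$.

Finally, apply Lemma 3.1 with $B=E\le\Gamma^{3/b+o(1)}$. By (2), $\log\Gamma\le r\log(e/\gamma)$, so $r\ge3\log(32B)$ when $b$ and $n$ are large. The time is again $\Gamma^{O(1/b)+o(1)}$ with an absolute constant, and this is at most $\Gamma^\varepsilon$ for large $b$. Proposition 5.2 follows. $\square$

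### 5.4 The Lower Bounds

We now prove parts (b) and (c) of Theorem 5.1. Put $\nu(n)=\lfloor(1-\varepsilon)\log\Gamma(n)\rfloor$. For large $n$ we have $\nu(n+1)\le C\nu(n)$, where $C$ depends only on the functions $k$ and $r$.

Given a formula on $N$ variables, find the least $n$ with $\nu(n+1)>N$. For large $N$,

$$N/C\le\nu(n)\le N<\nu(n+1)\le CN.$$

Since $\nu(n)=\omega(\log n)$, finding $n$ takes time $2^{o(N)}$.

For (b), suppose that an algorithm runs in time $\Gamma^{1-\alpha}(nm)^c$, with $0<\alpha<1\le c$. Choose $\varepsilon$ so that

$$1-\alpha+c\varepsilon\le(1-\alpha/2)(1-\varepsilon).$$

The output of Proposition 5.2 has $nm\le\Gamma^\varepsilon$. So $q$-SAT on $\nu(n)$ variables can be decided in time $O(2^{(1-\alpha/2)\nu(n)})$. Try all settings of the other $N-\nu(n)$ variables, taking the majority of $O(N)$ repetitions for each. The total time is $O(2^{(1-\alpha/(3C))N})$. The saving does not depend on $q$, which contradicts SETH.

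For (c), suppose that an algorithm runs in time $\Gamma^\delta(nm)^c$. Take $\varepsilon\le\delta/c$ and apply Proposition 5.2 with $n+1$ rows. Since $\log\Gamma(n+1)\le3CN$, this decides 3-SAT in time $O(2^{6\delta CN})$. For small enough $\delta$, independent of $c$, this contradicts ETH. $\square$

## 6. RESULTS ON APPROXIMATION

A *$\rho$-approximation* returns a model of size $s$ supported by at least $\mathrm{opt}(D,s)/\rho$ rows.

THEOREM 6.1. *There is a deterministic polynomial-time $O(n/\log n)$-approximation. Under ETH there is no randomized polynomial-time $o(n/\log n)$-approximation. For any fixed $\varepsilon,\eta\in(0,1)$, the lower bound holds even on instances with $m\le n^\varepsilon$ and $\mathrm{opt}\ge(1-\eta)n$.*

PROOF. Split the rows into $O(n/\log n)$ groups of at most $\lceil\log n\rceil$ rows, and test every subset of every group as in Section 5.1. Some group contains its share of an optimal solution.

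For the lower bound we may take $\eta$ rational. Given a 3-CNF formula on $N$ variables and a constant $b$, apply Lemma 5.3 with

$$\ell=\lceil N/b\rceil,\qquad n=2^{A\ell},\qquad\theta=1-\frac\eta{4b},\qquad r=\lceil4b(\ell+1)/\eta\rceil.$$

Here $M=N^{O(1)}$, so $r\ge3\log(32M)$ for large $N$. Lemma 3.1 with $B=M$ gives $m\le2^{O(\ell)}$ for large $N$, with an absolute constant in the exponent. We can thus choose the integer $A$, depending only on $\varepsilon$, so that $m\le n^\varepsilon$.

If the formula is satisfiable, Markov's inequality gives $\mathrm{opt}\ge(1-\eta)n$ with probability at least $3/4$. Otherwise $\mathrm{opt}<r=O(\log n)$ with probability $1-o(1)$.

In the first case an $o(n/\log n)$-approximation finds $\omega(\log n)$ supporting rows, so it separates the two cases. The total time is $2^{O(N/b)}$, with a constant independent of $b$. Taking $b$ large contradicts ETH. $\square$

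THEOREM 6.2. *Fix a rational $\rho\ge1$ and put $z=(\rho-1)^{\rho-1}/\rho^\rho$, where $0^0=1$. There is a randomized $\rho$-approximation with running time $(1+z)^n(nm)^{O(1)}$. Under SETH, with $m$ unrestricted, the base $1+z$ cannot be lowered.*

PROOF. By Stirling's formula, $\binom kr$ is within a factor $n^{O(1)}$ of $z^{-r}$ whenever $r\le k\le n$ and $|k-\rho r|\le\rho$.

For each $k\le n$, run the sampling algorithm with $r=\lceil k/\rho\rceil$, and keep the best model found. Each run uses at most $n^{O(1)}\binom nrz^r\le n^{O(1)}(1+z)^n$ trials.

For the lower bound take $r=\lfloor nz/(1+z)\rfloor$ and $k=\lceil\rho r\rceil$. Since $\rho z\le1$, we have $k\le n$. Stirling's formula shows that $\Gamma$ is within a polynomial factor of $(1+z)^n$. A $\rho$-approximation solves $\mathrm{OPSM}[k,r]$, so Theorem 5.1(b) applies. $\square$

Under SETH the optimal base is therefore $2$ for the exact problem, $5/4$ for ratio 2, and $31/27$ for ratio 3.

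## 7. CONCLUDING REMARKS

We have extended the NP-hardness of OPSM to every gap for which sampling needs $2^{n^{\Omega(1)}}$ trials. Under SETH and the conditions of Theorem 5.1, we have also shown that the exponent of sampling cannot be improved.

Some questions remain. The matrices in Theorems 4.1 and 6.1 have polynomially many columns, whereas those in Theorems 5.1 and 6.2 may have up to $\Gamma^\varepsilon$. We do not know whether the exact exponent is the same when $m$ is polynomial in $n$. Our lower bounds also leave out the range $r=O(\log\log n)$.

The number of columns is prescribed throughout, and we claim no sharp threshold for objectives that trade columns against rows, such as the area. Finally, these are worst-case results, and they do not limit algorithms for the planted random model of [3].

## REFERENCES

[1] N. Alon, O. Goldreich, J. Håstad and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3, 1992.

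[2] P. Beame, E. Blais and D.-T. Huynh-Ngoc. Longest common subsequences in sets of permutations. arXiv:0904.1615, 2009.

[3] A. Ben-Dor, B. Chor, R. Karp and Z. Yakhini. Discovering local structure in gene expression data: the order-preserving submatrix problem. *RECOMB*, 2002.

[4] B. C. Esmer, A. Kulik, D. Marx, D. Neuen and R. Sharma. Faster exponential-time approximation algorithms using approximate monotone local search. *ESA*, 2022.

[5] V. Guruswami and X. Ren. Almost optimal FPT inapproximability for $k$-SetCover. arXiv:2609.19685, 2026.

[6] V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56(4), 2009.

[7] M. Habib. Ulam median is NP-hard for four permutations. arXiv:2608.05544, 2026.

[8] R. Hassin, J. Monnot and D. Segev. Approximation algorithms and hardness results for labeled connectivity problems. *J. Combinatorial Optimization* 14, 2007.

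[9] D. S. Hochbaum and A. Levin. Approximation algorithms for a minimization variant of the order-preserving submatrices and for biclustering problems. *ACM Trans. Algorithms* 9, 2013.

[10] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Computer and System Sciences* 62, 2001.

[11] S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM J. Computing* 36, 2006.

[12] B. Lin. The parameterized complexity of the $k$-biclique problem. *J. ACM* 65(5), 2018.

[13] P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the small set expansion hypothesis. *Algorithms* 11(1), 2018.

[14] P. Manurangsi. Improved approximation algorithm for maximum balanced biclique. arXiv:2604.27141, 2026.

[15] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Computer and System Sciences* 79, 2013.

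[16] J. Naor and M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Computing* 22, 1993.

[17] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation* 54, 1990.

[18] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.

[19] D. Zuckerman. Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing* 3, 2007.

## Appendix I: Capacity of the Stages

We prove (5). The function $w$ is decreasing, so

$$b\ell_t\le b\Delta\,w(n_{t-1})\le\sum_{x=n_t+1}^{n_{t-1}}w(x).$$

Summing over $t$ and using (1) gives the upper bound.

For $t<T$, the sum on the right is at most $b\Delta\,w(n_t)\le b\ell_{t+1}+b$. Moreover, $n_{T-1}-k\le\lfloor d/T\rfloor+bT$, and every term of (1) is at most $\log n$. Hence

$$b\sum_{t=1}^T\ell_t\ \ge\ \log\Gamma-\sum_{1\le j\le d/T}w(k+j)-bT(1+\log n). \tag{6}$$

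We claim that for $1\le j\le d$,

$$w(k+j)\le\frac2\gamma\Big(1+\log\frac dj\Big)w(n).$$

If $r\le k/2$, then $w(k+j)\le2r/k\le(2/\gamma)w(n)$, and the claim holds. If $r>k/2$, then $w(n)\ge\gamma/2$. Also $k+j-r\ge(j/d)(n-r)$, so $w(k+j)\le w(n)+\log(d/j)$, and the claim holds again.

Now use $1+\log y\le2\sqrt y$ for $y\ge1$, together with $d\,w(n)\le\log\Gamma$. These give

$$\sum_{1\le j\le d/T}w(k+j)\le\frac{4w(n)}\gamma\sum_{1\le j\le d/T}\sqrt{\frac dj}\le\frac{8d\,w(n)}{\gamma\sqrt T}\le\frac\varepsilon2\log\Gamma.$$

The last term of (6) is $o(\log\Gamma)$, because $\Gamma=n^{\omega(1)}$. This proves the lower bound in (5). $\square$
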